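# How Far Features Can Collapse: Sharp Spectral Limits for Masked Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-trained Masked Autoencoder (MAE) cannot have constant features, yet in practice its features concentrate in few directions. We determine how far this dimensional collapse can go when the decoder is Lipschitz. For every data distribution, we characterize the singular value profiles that are compatible with a given reconstruction loss. Up to universal constants, a profile is attainable exactly when its capacity dominates the quantization entropy of the optimal reconstruction at every scale above the excess loss. We also obtain a formula for the smallest effective rank of an optimal encoder. We then bound the entropy by the eigenvalues $\lambda_i$ of the mask-induced augmentation graph. Excess loss $\delta$ requires only about $\delta^{-2}\log\sum_i\lambda_i^2$ features, whereas spectral contrastive learning on the same graph requires about $\sum_i\lambda_i^2$. A matching example gives the worst-case width at every fixed mask ratio, including its dependence on the Lipschitz constant.

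## 1 Introduction

MAE [3] learns features by reconstructing the masked patches of an image from the visible ones. Zhang, Wang and Wang [1] analyzed it through the graph that links complementary views. Assuming a bi-Lipschitz decoder, they related the reconstruction loss to the alignment loss of contrastive learning. Alignment alone is minimized by constant features, so they also examined collapse. Their Theorem 3.6 shows that a constant encoder has loss at least the variance of the target. Their experiments show that the effective rank of the features nevertheless falls during training, which motivates their regularized U-MAE objective.

That theorem covers only the most extreme collapse. One would like a guarantee saying that a small loss forces many large singular values. One might also expect their number to be comparable to the number of large eigenvalues of the augmentation graph, as in contrastive learning. This leads to two questions:

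> *Which feature spectra does a small reconstruction loss rule out? How many dimensions can the mask graph force?*

We answer the first by comparing two bit counts. One is the number of bits needed to describe the optimal reconstruction to a given accuracy. The other is the number of bits that features with a given spectrum can carry at that accuracy. The comparison gives a lower bound on the loss, and a construction shows that there is no other obstruction. For the second question, we bound the first count by the *logarithm* of the spectral mass of the graph.

Our contributions are the following.

- We give a necessary condition and a sufficient condition for a singular value profile to be compatible with a given loss. They differ only in universal constants, for all data distributions and all profiles (Theorems 3.1 and 3.2).
- We construct strongly collapsed minimizers with unit-norm features and a bi-Lipschitz decoder (Theorem 3.3). For Lipschitz decoders, we determine the smallest effective rank of a minimizer up to a constant factor (Theorem 3.4).
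- We show that on every mask graph, MAE needs a number of features only logarithmic in the spectral mass, and we find the exact worst-case order (Theorems 4.1 and 4.2).

## 2 Related work

**Understanding MAE and Collapse.** The analysis of [1] builds on the spectral contrastive framework of HaoChen et al. [4]. Its journal extension [2] treats more masked objectives, and again states the collapse bound for a constant encoder. Other theories of MAE study latent-variable identification [5] or linear models [6]. Dimensional collapse has been studied for joint-embedding methods [7, 8], and the effective rank [9] is used as a label-free measure of feature quality [10]. Chen and Fuge [11] deliberately shrink the latent spectrum under a Lipschitz constraint on the decoder. Our results describe the limit of any such procedure.

**Lipschitz Decoders and Entropy.** The closest results fix the number of latent coordinates. Cohen, DeVore, Petrova and Wojtaszczyk [12] bound the worst-case error of a Lipschitz encoder–decoder pair on a compact subset of Hilbert space by its entropy numbers. They prove a converse for polynomial rates. Petrova and Wojtaszczyk [13] constrain only the decoder. Lee and Raginsky [14] give a rate–distortion lower bound, and Wu and Verdú [15] study asymptotic analog compression with Lipschitz decoders. We constrain all singular values of one encoder simultaneously, work in mean square, and assume no regularity of the spectrum or of the data.

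**Techniques.** Our capacity is the expression in Lorentz's entropy formula for approximation sets [16]. Mapping a Cantor set onto a set of smaller entropy is a familiar device in fractal geometry; see [17]. The additional difficulty here is that errors are controlled only on average, so the scales of the construction must vary with the input. The bi-Lipschitz part of Theorem 3.3 is related to prioritized dimension reduction [18, 19]. The bounds of [19] would lose a power of the dimension, so we argue directly from the single-scale embeddings of [20]. Theorem 4.1 combines Maurey's sampling argument [21] with a random codebook.

## 3 Quantization Entropy Determines Dimensional Collapse

Section 3.1 introduces the two bit counts, and Section 3.2 shows that they characterize the attainable spectra. Section 3.3 adds the stronger assumptions of [1], and Section 3.4 treats the effective rank. Full proofs are in Appendix A.

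### 3.1 Mathematical Formulation

An image has $n$ patches. A uniformly random mask keeps $n_1=(1-\rho)n$ of them and hides the other $n_2=\rho n$. This gives an unmasked view $x_1\in\mathcal X_1$ and a masked view $x_2\in\mathcal X_2$, scaled so that $\|x_2\|\le1$. As in [1], both sets are finite. Every view has positive probability, and $N_1=|\mathcal X_1|$.

An autoencoder is $h=g\circ f$, with encoder $f:\mathcal X_1\to\mathbb R^k$ and decoder $g$. Writing $m(x_1)=\mathbb E[x_2\mid x_1]$, we have
$$\mathcal L_{\rm MAE}(h)=\mathbb E\|h(x_1)-x_2\|^2=\mathcal L_{\rm MAE}(m)+\mathbb E\|h-m\|^2 .$$
The last term is the *excess loss*.

We use the squared convention of [1]. For $L\ge1$, the decoder is *$L$-Lipschitz* if $\|g(z)-g(z')\|^2\le L\|z-z'\|^2$ for all $z,z'$ in the range of $f$. It is *$L$-bi-Lipschitz* if also $\|g(z)-g(z')\|^2\ge L^{-1}\|z-z'\|^2$ there. Some such condition is needed, since an unrestricted decoder can read everything from one scalar feature.

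We write $\log$ for the base-2 logarithm and $\log_+=\max(\log,0)$, and similarly $\ln_+$. The letter $C$ denotes universal constants.

**The Entropy of the Reconstruction.** Fix a function $u:\mathcal X_1\to\mathbb R^d$ with $\|u\|\le1$, which the autoencoder should reproduce. The main case is $u=m$. If outputs must be normalized, as in [1], the optimal reconstruction is $u=m/\|m\|$. Define
$$Q(b)=\min_{|T|\le2^b}\mathbb E\operatorname{dist}(u(x_1),T)^2,\qquad H(\delta)=\min\{b\ge0:Q(b)\le\delta\},$$
where $T$ ranges over nonempty codebooks in $\mathbb R^d$. Thus $H(\delta)\le b$ if and only if $Q(b)\le\delta$. Also $H(\delta)=0$ for $\delta\ge1$, and $H(0)\le\log N_1$.

**The Capacity of a Spectrum.** Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\mathbb E ff^\top$. The energy outside the top $j$ directions is
$$\tau_j(f)=\sum_{i>j}\sigma_i^2=\min_{\dim V\le j}\mathbb E\operatorname{dist}(f(x_1),V)^2,$$
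where $V$ ranges over linear subspaces.

A *profile* is a sequence $1=\tau_0\ge\tau_1\ge\cdots$ tending to zero. An encoder *has profile* $\tau$ if $\tau_j(f)\le\tau_j$ for all $j\ge0$. In particular, $\mathbb E\|f\|^2\le1$. The *capacity* of a profile at resolution $\varepsilon>0$ is
$$\operatorname{Cap}_\tau(\varepsilon)=\sum_{j\ge0}\log_+\frac{\tau_j}{\varepsilon}.$$

For $\delta\ge0$, call $(\tau,L,\delta)$ *attainable* if some encoder with profile $\tau$ and some $L$-Lipschitz decoder satisfy $\mathbb E\|g\circ f-u\|^2\le\delta$.

### 3.2 A Spectrum Is Attainable When Its Capacity Covers the Entropy

Our first theorem is a lower bound for every degree of collapse.

**Theorem 3.1.** *If $(\tau,L,\delta)$ is attainable, then for every $\varepsilon>0$,*
$$\sqrt{Q\big(6\operatorname{Cap}_\tau(\varepsilon)\big)}\le\sqrt\delta+\sqrt{11L\varepsilon}.$$
*In particular,*
$$H(19L\varepsilon)\le6\operatorname{Cap}_\tau(\varepsilon)\qquad\text{for all }\varepsilon>0\text{ with }L\varepsilon\ge\delta.\tag{1}$$

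For $u=m$, this gives
$$\mathcal L_{\rm MAE}(h)\ge\mathcal L_{\rm MAE}(m)+\tfrac12Q\big(6\operatorname{Cap}_\tau(\varepsilon)\big)-11L\varepsilon .$$
For comparison, the bound $\operatorname{Var}(x_2)$ of [1, Theorem 3.6] equals $\mathcal L_{\rm MAE}(m)+Q(0)$. The next theorem shows that only the constants in (1) can be improved, whatever the data.

**Theorem 3.2.** *There is a universal $c_0>0$ such that $(\tau,L,\delta)$ is attainable whenever*
$$H(c_0L\varepsilon)\le c_0\operatorname{Cap}_\tau(\varepsilon)\qquad\text{for all }\varepsilon>0\text{ with }c_0L\varepsilon\ge\delta.\tag{2}$$

**Proof Sketch.** Describe $u(x_1)$ by a bit string whose prefixes give increasingly accurate approximations. At resolution $\varepsilon$, the profile leaves room for one bit in each direction $j$ with $\tau_j>\varepsilon$. Write successive blocks of the string into these directions, with geometrically decreasing amplitudes. The number of bits stored above resolution $\varepsilon$ is then at least a constant times $\operatorname{Cap}_\tau(\varepsilon)$.

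For each input, choose the amplitude of a block to dominate the error left by the preceding blocks. The first block on which two inputs differ then separates their features by at least a constant times the distance between their reconstructions. This makes the decoder Lipschitz.

With $u=m$ and $\delta=0$, the two theorems describe the spectra of the global minimizers of the MAE loss.

### 3.3 Collapse Persists with Normalized Features and a Bi-Lipschitz Decoder

Theorem 3.2 normalizes the features in mean square and bounds the decoder on one side. The analysis of [1] uses unit-norm features and a two-sided bound. Theorem 3.1 applies to this smaller class, and strong collapse still occurs within it.

**Theorem 3.3.** *If $L\ge C$, then $u=g\circ f$ for an $L$-Lipschitz decoder and an encoder with $\|f\|\equiv1$ such that*
$$\tau_j(f)\le\frac CL\,Q(j/C)\qquad\text{for all }j\ge1.\tag{3}$$
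*If $L\ge C\log\log(4N_1)$, the decoder can be taken $L$-bi-Lipschitz.*

A single encoder therefore makes its top $j$ principal directions as good as the best code with $j/C$ bits, for all $j$ at once. For these encoders, $\sum_i\sigma_i$ is within a constant factor of the smallest possible value; see the end of Appendix A.4.

### 3.4 The Smallest Effective Rank

Collapse is measured in [1] by the effective rank [9],
$$\operatorname{erank}(f)=\exp\Big(-\sum_i\pi_i\ln\pi_i\Big),\qquad \pi_i=\sigma_i\Big/\sum_j\sigma_j .$$
Put $\varphi(x)=\sqrt x\,(1+\tfrac12\ln_+x)$, and let $R_*$ be the least $R\ge1$ such that
$$\int_0^1\varphi\!\left(\frac{H(t^2)}{R}\right)dt\le\sqrt L .$$

**Theorem 3.4.** *Let $L\ge C$. Among all factorizations $u=g\circ f$ with $\mathbb E\|f\|^2=1$ and an $L$-Lipschitz decoder,*
$$R_*/C\le\inf\operatorname{erank}(f)\le CR_* .$$
*If no view has probability above $1/(4R_*)$, the same holds among encoders with $\|f\|\equiv1$.*

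Without the logarithm in $\varphi$, the quantity $R_*$ would be $\max\{1,L^{-1}(\int_0^1\sqrt{H(t^2)}\,dt)^2\}$. This is a squared entropy integral of the kind introduced by Dudley [22].

For example, suppose $u$ is uniform on $N\ge4$ orthonormal vectors. Then $\log(N/2)\le H(\delta)\le\log N$ for $\delta\le1/4$. A linear decoder needs features of rank $N$. With an $L$-Lipschitz decoder, the smallest effective rank has order $1+(\log N)(\log L)^2/L$.

## 4 The Mask Graph Forces Only Logarithmically Many Features

We now take $u=m$ and bring in the masking. Section 4.1 bounds $H$ by the spectrum of the augmentation graph, and Section 4.2 shows that the resulting width is optimal.

### 4.1 From Eigenvalues to Entropy

The normalized adjacency matrix $\bar A_M$ of the mask graph has entries $\Pr(x_1,x_2)/\sqrt{\Pr(x_1)\Pr(x_2)}$. That of the augmentation graph is $\bar A_M^\top\bar A_M$ [1]. Let $1=\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of the latter, and define the spectral masses $Z_p=\sum_i\lambda_i^p$.

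**Theorem 4.1.** *For every data distribution, every integer $p\ge1$ and every $\delta\in(0,1)$,*
$$H(\delta)\le10\Big(\frac8\delta\Big)^p\log\frac{8Z_p}{\delta}.$$

**Comparison with the Spectral Contrastive Loss.** The best spectral contrastive loss at width $k$ exceeds its unconstrained minimum by $\sum_{i>k}\lambda_i^2\ge Z_2-k$ [4]. The same residual sum appears in the U-MAE lower bound of [1, Theorem 4.2]. Making it small requires about $Z_2$ features.

Reconstruction needs exponentially fewer. Take the codebook of Theorem 4.1 with $p=2$, together with the origin. Embed it by the Johnson–Lindenstrauss lemma [23], scale it into the ball of radius $1/2$, and add one normalizing coordinate. This gives excess loss $\delta$ with $C\delta^{-2}\log(2Z_2/\delta)$ unit-norm features and a $C$-bi-Lipschitz decoder. When $Z_2$ is large, almost all of it remains in the residual sum at this width.

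The same conclusion holds for normalized outputs. Normalizing the codewords first gives a loss within $4\sqrt\delta$ of the best normalized predictor, because $\|m\|-\langle h/\|h\|,m\rangle\le2\|h-m\|$.

### 4.2 The Worst-Case Width at a Fixed Mask Ratio

Fix an even $n$ and a mask ratio $\rho\in(0,1)$. Consider all data distributions with $\log Z_p\le K$, allowing any patch size. Let $W$ be the least width $k\ge1$ at which each of them admits excess loss at most $\delta$, with $\mathbb E\|f\|^2\le1$ and an $L$-Lipschitz decoder.

**Theorem 4.2.** *Let $L\ge C$, $0<\delta\le\rho^2(1-\rho)^2/320$ and $K\ge\max\{2n,\log(1/\delta)\}$. Then*
$$W=\Theta\!\left(1+\frac{K}{\delta^{p}\log(L/\delta)}\right),$$
*with constants depending only on $p$ and $\rho$.*

The hard distribution groups the patches into weakly correlated pairs. Its optimal reconstruction consists of many independent bits, and every product of these bits is an eigenfunction of the augmentation graph. The contrastive loss rewards each product separately, while MAE needs only the bits.

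## 5 Conclusion

Under a Lipschitz decoder, the reconstruction loss limits dimensional collapse through one inequality between entropy and capacity, and this inequality is sharp up to constants for every distribution. The entropy also determines the smallest effective rank, and it is at most logarithmic in the spectral mass of the augmentation graph at fixed accuracy.

These results concern what the objective permits over unrestricted function classes. They do not say which minimizer gradient descent selects, and the constants are not optimized. The complete characterization is for Lipschitz decoders. For exact reconstruction with bi-Lipschitz decoders, we prove attainability only of the profile (3), and only for $L\ge C\log\log(4N_1)$.

## A Proofs

We use two classical results.

- **Kirszbraun [24].** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
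- **Johnson–Lindenstrauss [23].** Every finite Euclidean set $S$ admits a linear map into dimension $C\log(2|S|)$ that multiplies each distance in $S$ by a factor in $[3/5,1]$.

### A.1 Proof of Theorem 3.1

Extend $g$ to $\mathbb R^k$ and compose it with the projection onto the unit ball. This increases neither $L$ nor $\|h-u\|$. Write $\Gamma=\operatorname{Cap}_\tau(\varepsilon)$. By the triangle inequality in $L^2$, it suffices to find a codebook $T$ with
$$\log|T|\le6\Gamma,\qquad \mathbb E\operatorname{dist}(h,T)^2\le11L\varepsilon .$$
Inequality (1) then follows from $(1+\sqrt{11})^2<19$.

If $\varepsilon\ge1/2$, take $T=\{0\}$. Otherwise $\Gamma\ge\log(1/\varepsilon)>1$. Put $t_j=\tau_j(f)$, and let $J$ be the least index with $t_J\le2\varepsilon$. If $J=0$, take $T=\{g(0)\}$. So assume $J\ge1$. Each $j<J$ contributes at least $1$ to $\Gamma$, hence $J\le\Gamma$.

**A net of an ellipsoid.** Let $z$ be the projection of $f$ onto its first $J$ principal directions. Define
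$$a_i^2=J\sigma_i^2+\varepsilon,\qquad\|z\|_*^2=\sum_{i\le J}z_i^2/a_i^2 .$$
Then $\mathbb E\|z\|_*^2\le1$. The ellipsoid $\{\|z\|_*\le1\}$ contains the ball of radius $\sqrt\varepsilon$. Comparing volumes, it has a $\sqrt\varepsilon$-net $\mathcal N$ with $|\mathcal N|\le\prod_{i\le J}3a_i/\sqrt\varepsilon$.

To bound this product, let $v_i=\sigma_i^2/t_{i-1}\in[0,1]$. For $i\le J$,
$$\frac{a_i^2}{\varepsilon}\le\frac{t_{i-1}}\varepsilon(1+Jv_i)\le\frac{t_{i-1}}\varepsilon\cdot\frac Ji\cdot e^{iv_i}.$$
We have $\sum_{i\le J}\ln(J/i)\le J$. Also $v_i\le\ln(t_{i-1}/t_i)$ for $i<J$, so summation by parts gives
$$\sum_{i\le J}iv_i\le J+\sum_{j=0}^{J-2}\ln\frac{t_j}{t_{J-1}}\le J+\Gamma\ln2 .$$
Therefore $\log|\mathcal N|\le J\log3+\Gamma+J/\ln2\le5\Gamma$.

**Features outside the ellipsoid.** Let $r=\lceil\frac12\log(1/\varepsilon)\rceil\le\Gamma$, and put
$$T=\{g(sw):w\in\mathcal N,\ s=1,2,4,\dots,2^r\}.$$
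Then $\log|T|\le5\Gamma+\log(r+1)\le6\Gamma$.

If $\|z\|_*\le2^r$, take the least listed $s$ with $s\ge\|z\|_*$. Then $s^2\le1+4\|z\|_*^2$, and $z$ lies within $s\sqrt\varepsilon$ of $s\mathcal N$. Hence
$$\operatorname{dist}(h,T)^2\le L\big(\varepsilon(1+4\|z\|_*^2)+\|f-z\|^2\big).$$
The right side has mean at most $7L\varepsilon$. The event $\|z\|_*>2^r$ has probability at most $\varepsilon$, and on it $\operatorname{dist}(h,T)^2\le4$. The total is at most $11L\varepsilon$. ∎

### A.2 Proof of Theorem 3.2

Call a number *dyadic* if it is zero or an integer power of two. We regard $\mathbb R^J$ as the span of the first $J$ coordinates.

**Digits.** Take a ball of radius $1/4$ around a unit vector of $\mathbb R^J$. By volume, a maximal $\frac18$-separated subset of it has at least $2^J$ points. This gives a map $w_J:\{0,1\}^J\to\mathbb R^J$ with $\frac34\le\|w_J\|\le\frac54$ such that, for dyadic $a,a'$,
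$$\|a\,w_J(\xi)-a'w_J(\xi')\|\ge\tfrac18\max(a,a')\qquad\text{if }(a,\xi)\ne(a',\xi').\tag{4}$$
For $a=a'$, this is the separation. For $a'\le a/2$, it follows from $\frac34a-\frac54a'\ge\frac18a$.

Set $\beta=2^{13}$ and $c_1=1/(28800\beta)$. We first show that $u$ can be reproduced exactly if
$$H(c_1L\varepsilon)\le c_1\operatorname{Cap}_\tau(\varepsilon)\quad\text{for all }\varepsilon>0.\tag{5}$$

**Step 1: available bits.** For $\ell\ge0$, let
$$\varepsilon_\ell=\beta^{-\ell},\qquad J_\ell=\#\{j\ge0:\tau_j>\varepsilon_\ell\},\qquad B_\ell=J_1+\dots+J_\ell .$$
Then $B_0=0$, and $J_\ell\ge1$ for $\ell\ge1$. Suppose $\varepsilon_i<\tau_j\le\varepsilon_{i-1}$ with $1\le i\le\ell$. The index $j$ contributes $\ell-i+1$ to $B_\ell$, and at most $13(\ell-i+1)$ to $\operatorname{Cap}_\tau(\varepsilon_\ell)$. Thus $\operatorname{Cap}_\tau(\varepsilon_\ell)\le13B_\ell$.

**Step 2: a progressive description.** Fix optimal codebooks with $1,2,4,8,\dots$ bits. For a view $x$, concatenate the indices of the codewords nearest to $u(x)$ into an infinite string. Its first $B\ge1$ bits contain a complete index of length at least $B/4$. They therefore determine a point $\hat u_B(x)$ with $\mathbb E\|u-\hat u_B\|^2\le Q(B/4)$. For $B=0$, use $\hat u_0=\mathbb Eu$.

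Put $r_\ell=\|u-\hat u_{B_\ell}\|$. Since $B_\ell/4\ge c_1\operatorname{Cap}_\tau(\varepsilon_\ell)$, assumption (5) gives
$$\mathbb E\,r_\ell^2\le c_1L\varepsilon_\ell .$$
Moreover $r_\ell\equiv0$ for large $\ell$, because $\mathcal X_1$ is finite. Cut the string into consecutive blocks $\xi_\ell(x)\in\{0,1\}^{J_\ell}$, $\ell\ge1$.

**Step 3: amplitudes.** For $\ell\ge1$, let $a_\ell(x)$ be $\max_{i\ge\ell}64^{\,i-\ell}r_{i-1}(x)$, rounded up to a dyadic number. Then $a_\ell\ge r_{\ell-1}$ and $a_{\ell+1}\le a_\ell/64$. Since $64^2/\beta=1/2$,
$$\mathbb E\,a_\ell^2\le4\sum_{i\ge\ell}64^{2(i-\ell)}c_1L\varepsilon_{i-1}=8c_1\beta L\varepsilon_\ell .$$
Define the encoder by the finite sum
$$f(x)=\frac{24}{\sqrt L}\sum_{\ell\ge1}a_\ell(x)\,w_{J_\ell}(\xi_\ell(x)).$$

**Step 4: the decoder.** Suppose $u(x)\ne u(y)$. The two strings differ, so there is a first $\ell$ at which the pairs $(a_\ell,\xi_\ell)$ differ. Let $a=\max(a_\ell(x),a_\ell(y))$. The first $B_{\ell-1}$ bits agree, hence
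$$\|u(x)-u(y)\|\le r_{\ell-1}(x)+r_{\ell-1}(y)\le2a .$$
In $f(x)-f(y)$ the earlier levels cancel. By (4) and the decay of the amplitudes,
$$\frac{\sqrt L}{24}\|f(x)-f(y)\|\ge\frac a8-2\cdot\frac54\cdot\frac a{63}\ge\frac a{12}.$$
So $\|u(x)-u(y)\|^2\le L\|f(x)-f(y)\|^2$. The rule $g(f(x))=u(x)$ therefore defines an $L$-Lipschitz decoder.

**Step 5: the spectrum.** Level $\ell$ can leave $\mathbb R^j$ only if $J_\ell>j$, that is, only if $\varepsilon_\ell<\tau_j$. By Minkowski's inequality, for every $j\ge0$,
$$\sqrt{\tau_j(f)}\le\frac{30}{\sqrt L}\sum_{\ell:\,\varepsilon_\ell<\tau_j}\sqrt{8c_1\beta L\varepsilon_\ell}\le60\sqrt{8c_1\beta\,\tau_j}=\sqrt{\tau_j}.$$
This proves the claim under (5).

**Step 6: positive excess loss.** Take $c_0=c_1/4$. For $\delta=0$, condition (2) implies (5). For $\delta>0$, let $u'$ round $u$ to an optimal codebook with $H(\delta)$ bits, chosen inside the unit ball. Then $\mathbb E\|u-u'\|^2\le\delta$. Write $H'$ for the entropy function of $u'$.

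If $c_0L\varepsilon\ge\delta$, the triangle inequality and (2) give
$$H'(4c_0L\varepsilon)\le H(c_0L\varepsilon)\le c_0\operatorname{Cap}_\tau(\varepsilon).$$
If $c_0L\varepsilon<\delta$, then
$$H'(4c_0L\varepsilon)\le H(\delta)\le c_0\operatorname{Cap}_\tau\big(\delta/(c_0L)\big)\le c_0\operatorname{Cap}_\tau(\varepsilon).$$
So $u'$ satisfies (5) and can be reproduced exactly. ∎

### A.3 Proof of Theorem 3.3

We may assume that $u$ is not constant. Put $b_0=0$. While $Q(b_{i-1})>0$, let $b_i$ be the least number in $\{1,2,4,\dots\}$ with $Q(b_i)\le Q(b_{i-1})/2$. The process stops at some $M\le2+\log\log N_1$.

Let $T_i$ be the union of optimal codebooks for $b_0,\dots,b_i$, and let $d_i(v)=\operatorname{dist}(v,T_i)$. Then $T_0=\{\mathbb Eu\}$, $|T_i|\le2^{b_i+1}$ and $\mathbb E\,d_i(u)^2\le Q(b_i)$. On the range of $u$ we have $2\ge d_0\ge\dots\ge d_M=0$.

We give two constructions of a map $\Phi=(\Phi_1,\dots,\Phi_M)$ on this range. In both, $\Phi_i$ has at most $Cb_i$ coordinates, and
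$$\|\Phi_i(v)\|\le96\,d_{i-1}(v),\qquad\|\Phi(v)-\Phi(v')\|\ge\|v-v'\|/16.\tag{6}$$
In checking the second property, we write $r=\|v-v'\|>0$.

**First construction.** Let $D_i(v)$ be $d_i(v)$ rounded up to a dyadic number. Let $\xi_i(v)\in\{0,1\}^{b_i+1}$ index a nearest point of $T_i$. Set
$$\Phi_i(v)=D_{i-1}(v)\,w_{b_i+1}(\xi_i(v))\quad\text{if }D_i(v)<D_{i-1}(v),$$
and $\Phi_i(v)=0$ otherwise. The nonzero amplitudes are distinct powers of two, each at most $2$, so $\|\Phi\|\le C$.

Choose a power of two $s\in[r/4,r/2)$, and the least $i$ with $d_i(v),d_i(v')\le s$. Since $T_0$ is a single point, $i\ge1$. We may assume $d_{i-1}(v)>s$. Then $D_{i-1}(v)\ge2s>D_i(v)$, so $\Phi_i(v)$ has amplitude at least $r/2$. Also $\xi_i(v)\ne\xi_i(v')$, because $2s<r$. Now (4) gives (6).

**Second construction.** For each $i$ and each $s>0$, there is a nonexpansive map $G_{i,s}$ from $\mathbb R^d$ into dimension $Cb_i$ with
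$$\|G_{i,s}\|\le s,\qquad\|G_{i,s}(a)-G_{i,s}(a')\|\ge\tfrac12\min(\|a-a'\|,s)\quad(a,a'\in T_i).$$
To obtain it, realize the positive definite kernel $s^2\exp(-\|a-a'\|^2/(2s^2))$ by vectors $y_a$. These satisfy
$$\tfrac34\min(\|a-a'\|,s)^2\le\|y_a-y_{a'}\|^2\le\|a-a'\|^2 .$$
Apply Johnson–Lindenstrauss to these vectors and the origin, extend by Kirszbraun, and project onto the ball of radius $s$.

For a power of two $s$, let $\chi_s$ be the piecewise linear hat function that equals $1$ at $s$ and vanishes outside $(s/2,2s)$. For $t>0$ we have $\sum_s\chi_s(t)=1$ and $\sum_ss\chi_s(t)=t$. Define
$$F_i(v,t)=\Big(\sum_{\log s\text{ even}}\chi_s(t)G_{i,s}(v),\ \sum_{\log s\text{ odd}}\chi_s(t)G_{i,s}(v)\Big),\qquad t\ge0.$$
Each sum has at most one nonzero term. Moreover $\|F_i(v,t)\|\le t$, and
$$\|F_i(v,t)-F_i(v',t')\|\le\|v-v'\|+3|t-t'| .$$
Put $t_i(v)=24d_{i-1}(v)$ and $\Phi_i(v)=\big(3t_i(v),F_i(v,t_i(v))\big)$. Then the first part of (6) holds, and
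$$\|\Phi\|\le192\sqrt M,\qquad\|\Phi(v)-\Phi(v')\|\le145\sqrt M\,r.\tag{7}$$

For the second part of (6), take the least $i$ with $d_i(v),d_i(v')\le r/12$. Again $i\ge1$, and we may assume $t:=t_i(v)>2r$. Choose $s$ with $\chi_s(t)\ge1/2$, so that $s>t/2>r$. Passing to nearest points of $T_i$,
$$\|G_{i,s}(v)-G_{i,s}(v')\|\ge\tfrac12\cdot\tfrac{5r}6-\tfrac r6=\tfrac r4 .$$
With $t'=t_i(v')$, it follows that
$$\tfrac r8\le\|F_i(v,t)-F_i(v',t)\|\le\|F_i(v,t)-F_i(v',t')\|+3|t-t'|\le\sqrt2\,\|\Phi_i(v)-\Phi_i(v')\|.$$

**The encoder.** Let $z=16\,\Phi(u)/\sqrt L$ and $f=(\sqrt{1-\|z\|^2},\,z)$. We have $\|z\|\le1/2$ if $L\ge C$ in the first construction, and if $L\ge CM$ in the second. Distances between values of $f$ are then between one and two times the corresponding distances for $z$. By (6), the decoder $f(x)\mapsto u(x)$ is $L$-Lipschitz. In the second construction, (7) makes it $L$-bi-Lipschitz.

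The first coordinate and the blocks $1,\dots,i$ occupy at most $1+C_1b_i$ dimensions, for a universal $C_1\ge1$. Given $j\ge1$, take the largest $i$ with $1+C_1b_i\le j$. If $i=M$, then $\tau_j(f)=0$. Otherwise (6) gives
$$\tau_j(f)\le\frac CL\sum_{i'\ge i}Q(b_{i'})\le\frac{2C}LQ(b_i).$$
By the choice of $b_{i+1}$, we have $Q(b_i)<2Q(b_{i+1}/2)$. This also holds when $b_{i+1}=1$, since $Q(1/2)=Q(0)$. Finally $b_{i+1}/2>j/(4C_1)$, which proves (3). ∎

### A.4 Proof of Theorem 3.4

The function $\varphi$ is increasing and satisfies $\varphi(xy)\le\varphi(x)\varphi(y)$. It is subadditive, because $\varphi(x)/x$ is nonincreasing. Since $\varphi(x/2)\le\varphi(x)/\sqrt2$, any finite sum of terms $\varphi(2^\ell/R)$ over distinct $\ell$ is at most $C$ times its largest term. Write
$$S_R(f)=\sum_i\sigma_i\big(1+\ln_+(i/R)\big).$$

**Lower bound.** Let $u=g\circ f$ with $\mathbb E\|f\|^2=1$, and put $R=\operatorname{erank}(f)$. By Jensen's inequality, $R\ge1/\sum_i\pi_i^2=(\sum_i\sigma_i)^2$. Since $\pi_i\le1/i$, we also have $\sum_i\pi_i\ln(i/R)\le0$. Hence, by Cauchy–Schwarz,
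$$\sum_i\sigma_i\ln_+\frac iR\le\sum_i\sigma_i\ln_+\frac Ri\le\Big(\sum_{i\le R}\ln^2\frac Ri\Big)^{1/2}\le\sqrt{2R}.$$
Thus $S_R(f)\le3\sqrt R$.

Apply Theorem 3.1 with $\delta=0$ and $\tau=\tau(f)$. For every $s>0$,
$$H(11Ls^2)\le6\operatorname{Cap}_\tau(s^2)\le6\sum_{\ell\ge0}2^\ell\log_+(\tau_{2^\ell-1}/s^2).$$
Note that $\int_0^\infty\varphi(\log_+(a/s^2))\,ds=C\sqrt a$, and that $\sqrt{\tau_{2^\ell-1}}\le\sum_{i\ge\ell}2^{i/2}\sigma_{2^i}$. The properties of $\varphi$ now give
$$
\begin{aligned}
\frac1{\sqrt L}\int_0^1\varphi\Big(\frac{H(t^2)}R\Big)dt
&\le C\sum_{\ell\ge0}\varphi\Big(\frac{2^\ell}R\Big)\sqrt{\tau_{2^\ell-1}}\\
&\le C\sum_{i\ge0}\varphi\Big(\frac{2^i}R\Big)2^{i/2}\sigma_{2^i}\le\frac{C\,S_R(f)}{\sqrt R}.
\end{aligned}\tag{8}
$$
The right side is at most a constant $C_2\ge1$. Replacing $R$ by $C_2^2R$ divides the left side by at least $C_2$. So $R_*\le C_2^2R$.

**Upper bound.** Put $R=R_*$, and take $f$ from Theorem 3.3 with constant $L/2$. We have $\sigma_{2j}^2\le\tau_j(f)/j$ and $\sqrt{Q(b)}=\int_0^1\mathbf 1[H(t^2)>b]\,dt$. Grouping the singular values dyadically and using (3),
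$$
\begin{aligned}
\frac{S_R(f)}{\sqrt R}&\le1+\frac C{\sqrt L}\sum_{\ell\ge0}\varphi\Big(\frac{2^\ell}R\Big)\sqrt{Q(2^\ell/C)}\\
&\le1+\frac C{\sqrt L}\int_0^1\varphi\Big(\frac{H(t^2)}R\Big)dt .
\end{aligned}\tag{9}
$$
Hence $S_R(f)\le C\sqrt R$.

Let $J=\min(\lceil R\rceil,N_1)$. Choose $e:\mathcal X_1\to\mathbb R^J$ with $\mathbb E\|e\|^2=1$ and all $J$ singular values at least $(2J)^{-1/2}$. In general, take $J$ orthonormal functions divided by $\sqrt J$. If no view has probability above $1/(4R)\le1/(2J)$, greedily partition the views into $J$ parts of probability at least $1/(2J)$. Then let $e$ be the indicator vector of the part, so that $\|e\|\equiv1$.

The encoder $f'=(f,e)/\sqrt2$ has the required normalization, and it has an $L$-Lipschitz decoder that ignores $e$. If $J=N_1$, its rank is at most $2R$ and we are done.

Otherwise $J=\lceil R\rceil$. The singular values of $f'$ satisfy $\sum_i\sigma_i'\ge\sqrt J/2$ and, by interlacing, $\sigma'_{J+i}\le\sigma_i$. Therefore
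$$\sum_i\pi_i'\ln(1+i/J)\le\ln2+\frac2{\sqrt J}\sum_i\sigma_i\ln(2+i/J)\le C.$$
Apply Gibbs' inequality against the probability weights $J/((J+i-1)(J+i))$, $i\ge1$. It gives
$$\ln\operatorname{erank}(f')\le\ln J+2\sum_i\pi_i'\ln(1+i/J)\le\ln R+C.\qquad∎$$

The derivations of (8) and (9) also hold with $R=1$, with $\sqrt x$ in place of $\varphi(x)$, and with $\sum_i\sigma_i$ in place of $S_R(f)$. Since $\sum_i\sigma_i\ge1$, the least value of $\sum_i\sigma_i$ has order $1+L^{-1/2}\int_0^1\sqrt{H(t^2)}\,dt$. Both encoders of Theorem 3.3 attain this order.

### A.5 Proof of Theorem 4.1

The singular value decomposition of $\bar A_M$ gives orthonormal families $\phi_i\in L^2(\mathcal X_1)$ and $\psi_i\in L^2(\mathcal X_2)$, indexed by the positive $\lambda_i$, with
$$\frac{\Pr(x_2\mid x_1)}{\Pr(x_2)}=\sum_i\sqrt{\lambda_i}\,\phi_i(x_1)\psi_i(x_2).$$
Thus $m=\sum_i\sqrt{\lambda_i}\,\phi_i\,c_i$, where $c_i=\mathbb E[\psi_i(x_2)x_2]$. Bessel's inequality gives $\sum_i\|c_i\|^2\le1$. Put $\eta=\delta/8$, and let $m_\eta$ keep only the terms with $\lambda_i>\eta$. Then $\mathbb E\|m-m_\eta\|^2\le\eta$.

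**A walk of $p$ steps.** Start the random walk on the bipartite mask graph at $x\in\mathcal X_1$. Let $P_x$ be the law of its position $y$ after $p$ steps, and let $\nu=\mathbb E_xP_x$. Then
$$P_x(y)/\nu(y)=\sum_i\lambda_i^{p/2}\phi_i(x)\zeta_i(y),$$
where $\zeta_i=\psi_i$ for odd $p$ and $\zeta_i=\phi_i$ for even $p$. Define
$$\Psi(y)=\sum_{\lambda_i>\eta}\lambda_i^{(1-p)/2}\zeta_i(y)\,c_i,\qquad V(x)=\mathbb E_{P_x}\|\Psi\|^2 .$$
Then $\mathbb E_{P_x}\Psi=m_\eta(x)$ and $\mathbb EV\le\eta^{1-p}$.

Measure relative entropy in bits. Jensen's inequality gives $2^{\mathrm{KL}(P_x\|\nu)}\le\sum_yP_x(y)^2/\nu(y)$, and the right side has mean $Z_p$. Call $x$ *good* if $\mathrm{KL}(P_x\|\nu)\le\Lambda:=\log(Z_p/\eta)$. By Markov's inequality, $x$ is good with probability at least $1-\eta$.

**A random codebook.** Let $t=\lceil\eta^{-p}\rceil$, and consider the event
$$E_x=\Big\{(y_1,\dots,y_t):\Big\|\frac1t\sum_j\Psi(y_j)-m_\eta(x)\Big\|^2\le\frac{2V(x)}t\Big\}.$$
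Markov's inequality gives $P_x^{\otimes t}(E_x)\ge1/2$. For good $x$, data processing gives
$$t\Lambda\ge\tfrac12\log\frac1{\nu^{\otimes t}(E_x)}-1,\qquad\text{so}\qquad\nu^{\otimes t}(E_x)\ge2^{-2t\Lambda-2}.$$

Draw $\lceil2^{2t\Lambda+2}\ln(1/\eta)\rceil$ independent tuples from $\nu^{\otimes t}$. Let $T$ consist of the origin and the averages of $\Psi$ over these tuples. For good $x$, all tuples miss $E_x$ with probability at most $\eta$. When $x$ is not good or all tuples miss, the origin gives squared error at most $1$. Averaging over $x$ and the draw,
$$\mathbb E\operatorname{dist}(m,T)^2\le2\,\mathbb E\|m-m_\eta\|^2+\frac{4\,\mathbb EV}t+2\eta\le8\eta=\delta .$$
Some draw therefore has error at most $\delta$. Since $\Lambda\ge\log(1/\eta)\ge3$, its size satisfies $\log|T|\le5t\Lambda\le10\eta^{-p}\Lambda$. ∎

### A.6 Proof of Theorem 4.2

Let $\tau_j=1$ for $j<k$ and $\tau_j=0$ otherwise. An encoder has this profile exactly when $\mathbb E\|f\|^2\le1$ and its rank is at most $k$. The capacity is $k\log_+(1/\varepsilon)$.

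**Upper bound.** Substituting $\delta'=c_0L\varepsilon$ in (2), it suffices to have
$$H(\delta')\le c_0k\log(c_0L/\delta')\qquad\text{for }\delta\le\delta'<1.$$
In this range, Theorem 4.1 gives $H(\delta')\le30K(8/\delta')^p$. If $L\ge c_0^{-2}$, the function $\delta'\mapsto\delta'^p\log(c_0L/\delta')$ increases on $(0,1]$, and $\log(c_0L/\delta)\ge\frac12\log(L/\delta)$. So it is enough to take
$$k=\left\lceil\frac{60\cdot8^pK}{c_0\,\delta^p\log(L/\delta)}\right\rceil .$$

**Lower bound.** Put
$$\kappa=\rho(1-\rho),\qquad\theta=\sqrt{320\delta}/\kappa\le1,\qquad r=\left\lfloor\frac K{2n\theta^{2p}}\right\rfloor\ge\frac K{4n\theta^{2p}} .$$
Group the $n$ patches into pairs. Each pair receives $r$ independent copies of $(\xi,\xi')$, where $\xi,\xi'$ are uniform signs with $\mathbb E\xi\xi'=\theta$. One patch holds the $\xi$'s and the other holds the $\xi'$'s. Different pairs are independent.

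Patch $i$ is the vector in $\mathbb R^{nr}$ that carries its signs in the $i$th block of $r$ coordinates, scaled by $(n_2r)^{-1/2}$. Thus $\|x_2\|=1$, and either view determines the mask.

Suppose a mask splits $q$ pairs. Its block of $\bar A_M$ is a tensor product of a rank-one matrix and $qr$ matrices with singular values $1$ and $\theta$. This block contributes $(1+\theta^{2p})^{qr}$ to $Z_p$. Since $q\le n/2$ and there are at most $2^n$ masks,
$$\log Z_p\le n+nr\theta^{2p}\le K.$$

Given the mask, $m$ is uniform on the vertices of a centered cube of dimension $qr$. The vertices have squared norm $a^2=\theta^2q/n_2$. Two vertices in one ball of radius $a/2$ differ in at most $qr/4$ coordinates. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-qr/8}$ of the vertices. Hence a codebook of size at most $\frac12e^{qr/8}$ has conditional error at least $a^2/8$.

We have $\mathbb Eq=n_1n_2/(n-1)\ge\kappa n$ and $q\le n/2$, so $\Pr(q\ge\kappa n/2)\ge\kappa$. Every codebook of size at most $\frac12e^{\kappa nr/16}$ therefore has error at least $\kappa^2\theta^2/16=20\delta$. A single codeword has error at least $\mathbb Ea^2\ge\kappa\theta^2>19\delta$. Consequently,
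$$H(19\delta)\ge\max\Big\{1,\frac{\kappa nr}{16}-1\Big\}\ge\frac{\kappa nr}{32}\ge\frac{\kappa K}{128}\Big(\frac{\kappa^2}{320\,\delta}\Big)^p .$$

If width $k$ achieves excess loss $\delta$, then (1) with $\varepsilon=\delta/L$ gives $H(19\delta)\le6k\log(L/\delta)$. Together with $W\ge1$, this proves the lower bound. ∎
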